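# Near-Optimal Unbiased Reliability Tests in Markovian Software Usage Models with Independent Failures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr showed that the best shift of the transition probabilities of a Markov usage model, for the purpose of unbiased reliability estimation, solves a convex optimization problem. We keep his dynamic failure model, in which each trajectory has a fixed outcome and different trajectories fail independently a priori, and assume that no outcome is known in advance. In this model we optimize over *all* unbiased test procedures, including adaptive and non-Markovian ones. For every budget $N$, we construct a procedure with $N$ tests whose expected variance is within a factor $1+\epsilon$ of the minimum. Its expected number of real-number operations is polynomial in the size of the model, the mean run length, $N$ and $\log(1/\epsilon)$. If the usage graph has a cycle, the variance is $O(N^{-1-\eta})$ for some model-dependent $\eta>0$, whereas every probability shift leaves a variance of order at least $1/N$. Arbitrary dependence between the outcomes costs at most a factor 2 in our bound. We also prove Gutjahr's conjecture on error detection.

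**Keywords:** Software usage models, Markov chains, software reliability, importance sampling, sampling without replacement, exponential sums.

## 1 Introduction

A Markov usage model describes a run of a program as a trajectory of an absorbing Markov chain [18]. The unreliability of the program is the total probability of the trajectories on which it fails. Since tests are expensive to execute and evaluate, one wants the most precise unbiased estimate of this quantity that a given number of tests can provide.

Gutjahr [9] proposed to draw the test cases independently from a chain with shifted transition probabilities and to weight the results by likelihood ratios. His main result ([9], Proposition 4.1 and the subsequent Corollary) states that the variance, averaged over a prior on the failure behavior, is convex in the shifted probabilities. The best shift can therefore be sought by stochastic approximation. In [10], the approach was extended to risk and safety measures.

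This solves the problem within a small class of procedures. Already the best distribution for independent test cases is in general not a Markov chain, and it is described in [9] as hard to apply. Moreover, test cases need not be independent, they may be chosen in the light of earlier results, and other estimators may be used.

The purpose of this paper is to remove all these restrictions. We work in the setting of Gutjahr's main result, namely homogeneous trajectories and the dynamic failure model, with prior failure probabilities of trajectories strictly between 0 and 1. We show that

- the least expected variance $V_N$ of any unbiased procedure with $N$ tests can be reached up to a factor $1+\epsilon$, with an expected number of real-number operations polynomial in the model size, the mean run length, $N$ and $\log(1/\epsilon)$;
- if some state lies on two different simple cycles, $V_N$ has exact order $N^{1-2/s}(\log N)^{2(\kappa-1)/s}$, where $s\in(0,1)$ and $\kappa\ge1$ are determined by the model. For the other models with cycles, it decreases faster than any power of $N$.

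For example, a menu with two functions (Remark 1) admits variance $O(N^{-3})$, while the best shift gives order $N^{-1}$.

Several ingredients are known. For finite populations and non-adaptive designs, the lower bound of section 2 is due to Godambe and Joshi [8], and it is attained by the difference estimator [3]. We extend it to adaptive procedures by an orthogonality argument from the analysis of decision trees [14]. The optimal inclusion probabilities have a threshold form, familiar also from particle resampling [6]. These methods presuppose a list of the population. Here the population is exponentially large or infinite, the optimal weights are not products of arc weights, and even finding the heaviest trajectory is NP-hard (Remark 2).

For sequence models, there are methods that sample without replacement by stochastic beam search or by repeated pruning [11], [13], [15], [16]. Vilnis et al. [17] apply systematic sampling [12] to an arithmetic code, a device that we also use. To our knowledge, none of these methods is guaranteed to come close to the best unbiased procedure. Our construction combines the arithmetic code with pivotal sampling [4] and with an approximation by exponential sums (see [1] for approximations of this type). The order of $V_N$ rests on the rank–probability laws for paths studied in [2] and [5]; we prove the version that we need.

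Section 2 treats general input domains. Section 3 introduces the Markov model. Section 4 contains the main result and, in Remark 3, a proof of the conjecture stated in [9]. Section 5 deals with dependent outcomes.

## 2 Minimum variance over all test procedures

Let $D$ be a finite or denumerable input domain with operational probabilities $p(x)>0$. As in [9], $F$ denotes the unknown functionality of the program, and $Q$ its prior distribution. The *outcome* $c(x,F)$ is 1 if input $x$ fails and 0 otherwise. The unreliability is

$$Z(F):=\sum_{x\in D}p(x)\,c(x,F).$$

We assume that $c(x):=E_Q(c(x,F))$ lies in $(0,1)$ for all $x$, and set

$$a(x):=p(x)\sqrt{c(x)(1-c(x))},\qquad \xi_x:=\frac{c(x,F)-c(x)}{\sqrt{c(x)(1-c(x))}}.$$

With $\Phi:=E_Q(Z)$, we have

$$Z=\Phi+\sum_x a(x)\,\xi_x, \tag{1}$$

and the series converges absolutely and uniformly in $F$. Let $a_1\ge a_2\ge\dots$ be the values $a(x)$ in decreasing order. Throughout, $N$ is an integer with $1\le N<|D|$; for larger $N$, all inputs can be tested.

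**Definition 2.1.** A *test procedure* executes inputs one after the other, stops almost surely, and returns a number $S$. Its choices, its decision to stop and the value $S$ are measurable functions of the outcomes observed so far and of random numbers independent of $F$. It has *budget* $N$ if the expected number of executions is at most $N$. It is *unbiased* if $E(S\mid F)=Z(F)$ for every $F$. We write

$$v(S):=E\big((S-Z)^2\big).$$

For an unbiased procedure, $v(S)$ is the expected variance, which is the criterion of [9]. Importance sampling with $N$ independent test cases from any test distribution is a special case of Definition 2.1.

For a positive summable function $b$ on $D$, let

$$V_N(b):=\inf\Big\{\sum_x b(x)^2\Big(\frac1{\pi(x)}-1\Big)\;\Big|\;0<\pi(x)\le1,\ \sum_x\pi(x)\le N\Big\}, \tag{2}$$

and let $V_N:=V_N(a)$. The function

$$\nu(\theta):=\sum_x\min(1,b(x)/\theta)\qquad(\theta>0)$$

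is continuous and decreases from $|D|$ to 0, strictly so where it is below $|D|$. Hence there is a unique $\tau$ with $\nu(\tau)=N$. We set $\pi_b(x):=\min(1,b(x)/\tau)$.

**Lemma 2.1.** The infimum in (2) is finite and is attained at $\pi_b$. If $|b(x)-a(x)|\le\delta a(x)$ for all $x$, where $\delta<1$, then

$$\sum_x a(x)^2\Big(\frac1{\pi_b(x)}-1\Big)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2V_N .$$

**Proof.** For each $x$, the value $\pi_b(x)$ minimizes $b(x)^2/\pi+\tau^2\pi$ over $\pi\in(0,1]$. Summing over $x$ and using $\sum\pi_b(x)=N$ proves optimality. The minimum is at most $\tau\sum b(x)$. All factors $1/\pi(x)-1$ in (2) are nonnegative. So the sum in the assertion is at most $(1-\delta)^{-2}V_N(b)$, and $V_N(b)\le(1+\delta)^2V_N(a)$. □

**Proposition 2.1.** Let the outcomes be independent under $Q$, and consider a test procedure with budget $N$.

(a) If the procedure is unbiased, then $v(S)\ge V_N$.

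(b) In any case, $v(S)\ge\sum_{j>N}a_j^2$.

**Proof.** We may assume $v(S)<\infty$, so that $S$ is square integrable. Let $I_x$ indicate that $x$ is executed, and let $\pi(x):=E(I_x)$. Then $\sum\pi(x)\le N$. For $y\ne x$, let $I_{y<x}$ indicate that both inputs are executed and that the first execution of $y$ precedes that of $x$.

Fix the random numbers and all outcomes except that of $x$. The two possible courses of the procedure coincide until $x$ is executed. Therefore the variables

$$I_x,\qquad (1-I_x)S,\qquad I_{y<x}\,\xi_y,\qquad (1-I_x)(1-I_y)\,\xi_y \tag{3}$$

are not affected by the outcome of $x$, and so they are independent of $\xi_x$.

(a) By (3) and $I_xI_y=I_{x<y}+I_{y<x}$, the variables $I_x\xi_x$ are centered and pairwise orthogonal, with second moments $\pi(x)$. By (3), unbiasedness and (1),

$$E(S\,I_x\xi_x)=E(S\,\xi_x)=E(Z\,\xi_x)=a(x).$$

In particular, $\pi(x)>0$. Bessel's inequality gives $var(S)\ge\sum a(x)^2/\pi(x)$. Since $var(S)=v(S)+var(Z)$ and $var(Z)=\sum a(x)^2$, the assertion follows.

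(b) By (3), the variables $(1-I_x)\xi_x$ are pairwise orthogonal, with second moments $1-\pi(x)$. They are also orthogonal to $S$. Since $(1-I_x)(Z-a(x)\xi_x)$ is independent of $\xi_x$,

$$E\big((Z-S)(1-I_x)\xi_x\big)=a(x)(1-\pi(x)).$$

Bessel's inequality gives $v(S)\ge\sum a(x)^2(1-\pi(x))\ge\sum_{j>N}a_j^2$. □

Conversely, let $Y\subset D$ be a random set of exactly $N$ inputs, independent of $F$. Let $I_x$ indicate that $x\in Y$, and suppose that $\pi(x):=E(I_x)>0$ for all $x$. We call $Y$ *negatively correlated* if $cov(I_x,I_y)\le0$ for $x\neq y$. The difference estimator is

$$S:=\Phi+\sum_{x\in Y}\frac{p(x)}{\pi(x)}\,\big(c(x,F)-c(x)\big). \tag{4}$$

**Proposition 2.2.** The estimator (4) is unbiased. If the outcomes are independent, then

$$v(S)=\sum_x a(x)^2\Big(\frac1{\pi(x)}-1\Big). \tag{5}$$

If $Y$ is negatively correlated, then for every $F$,

$$var(S\mid F)\le2\sum_x p(x)^2\big(c(x,F)-c(x)\big)^2\Big(\frac1{\pi(x)}-1\Big). \tag{6}$$

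**Proof.** With $u_x:=a(x)\xi_x/\pi(x)$, equation (1) yields

$$S-Z=\sum_x(I_x-\pi(x))\,u_x .$$

Since $\sum\pi(x)|u_x|\le1$, we may take the expectation given $F$ term by term. This proves unbiasedness. For (5), condition on $Y$ and use the orthonormality of the $\xi_x$.

For (6), observe that $\sum_y cov(I_x,I_y)=cov(I_x,N)=0$. Negative correlation then implies $\sum_y|cov(I_x,I_y)|=2\pi(x)(1-\pi(x))$. By $|u_xu_y|\le(u_x^2+u_y^2)/2$, each finite partial sum of the series has conditional second moment at most $2\sum_x u_x^2\pi(x)(1-\pi(x))$. Fatou's lemma completes the proof. □

It remains to generate $Y$ with inclusion probabilities that are known exactly and are close to optimal, without enumerating $D$.

## 3 Markov usage models and product sums

Consider a Markov chain on $\{1,\dots,n\}$ with initial state 1, absorbing state $n$ and transition probabilities $p(i,j)$. An *arc* is a pair $(i,j)$ with $i<n$ and $p(i,j)>0$. Each state is assumed to lie on a path from 1 to $n$. The input domain $D$ is the set of these paths, called *trajectories*. We write $|x|$ for the number of transitions of $x$. For a function $g$ on the arcs and a path $u$, let $g(u)$ be the product of $g$ over the transitions of $u$. Thus $p(x)$ is the operational probability of $x$.

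Identifying inputs with trajectories is the *homogeneity* assumption of [9]: a trajectory always gives the same outcome. In the *dynamic model* (model (A) of [9]), each arc has a prior failure probability $f(i,j)$, the outcomes of the trajectories are independent, and

$$c(x)=1-z(x),\qquad\text{where } z(i,j):=1-f(i,j). \tag{7}$$

Our assumption $0<c(x)<1$ means that $f<1$ and that each trajectory contains an arc with $f>0$.

Let $f_0$ be the smallest positive value of $f$. Let $w(i,j):=p(i,j)\sqrt{z(i,j)}$, and let $w_0$ be the minimum of $w$ over the arcs. Then

$$\sqrt{f_0}\;w(x)\le a(x)\le w(x). \tag{8}$$

The *mean run length* $\mu$ is the expected time to absorption, maximized over the starting states. Finally, set $\Lambda:=\log_2(4/a_N)$.

**Lemma 3.1.** We have

$$\log_2(4N)\le\Lambda\le2+\tfrac12\log_2(1/f_0)+n(N+1)\log_2(1/w_0). \tag{9}$$

Furthermore, there is a number $L=O(\mu\Lambda)$ such that

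$$\sum_{|x|>L}|x|\,p(x)\le La_N/2. \tag{10}$$

**Proof.** The first inequality follows from $a_N\le1/N$. For the second, it suffices by (8) to find $N$ trajectories of length at most $n(N+1)$. In an acyclic graph, any $N$ trajectories will do. Otherwise, go to a simple cycle by a shortest path, traverse it $0,1,\dots,N-1$ times, and continue to $n$ by a shortest path.

Let $h:=\lceil2\mu\rceil$. By Markov's inequality and the Markov property, an operational trajectory is longer than $ih$ with probability at most $2^{-i}$. For $j:=\lceil\Lambda\rceil\ge2$ and $L:=jh$, the left side of (10) is therefore at most $(j+2)h2^{-j}\le La_N/2$. □

We measure computational effort in the real-number model. An *operation* is an arithmetic operation, a comparison, an evaluation of $\exp$, $\log$ or the gamma function, or the generation of a uniform random number.

**Definition 3.1.** A *product sum of rank* $r$ is a function $b(x)=\sum_{l=1}^r\beta_l\,g_l(x)$ on $D$, where the $\beta_l$ are real numbers and the $g_l$ are arc functions with $0\le g_l\le p$.

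Product sums can be summed exactly over all continuations of a prefix. Let $H_l(i)$ be the sum of $g_l$ over all paths from $i$ to $n$. Then

$$H_l(n)=1,\qquad H_l(i)=\sum_j g_l(i,j)H_l(j)\quad(i<n).$$

This system is nonsingular, because $g_l\le p$ and the states $i<n$ are transient. So all $H_l$ can be found in $O(rn^3)$ operations. For a path $u$ from 1 to $i$,

$$\sum_{x\text{ begins with }u}b(x)=\sum_{l=1}^r\beta_l\,g_l(u)\,H_l(i). \tag{11}$$

In particular, $\Phi=1-\sum_xp(x)z(x)$ is obtained in $O(n^3)$ operations.

## 4 Optimal test sets in Markov chains

The square root in $a(x)=p(x)\sqrt{z(x)(1-z(x))}$ prevents a direct use of (11). We first show that a short product sum approximates $a$ with small relative error on all trajectories, however long.

**Proposition 4.1.** Let $0<\delta\le1/2$ and $r:=\log^2(1/(\delta f_0))$. In $O(r^2+rn^2)$ operations, one can construct a product sum $b$ of rank $O(r)$ such that $|b(x)-a(x)|\le\delta a(x)$ for all $x\in D$.

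**Proof.** All values $z=z(x)$ lie in $(0,1-f_0]$. We start from

$$(1-z)^{-1/2}=\sum_{k\ge0}\gamma_kz^k,\qquad \gamma_k:=\frac{\Gamma(k+1/2)}{\Gamma(1/2)\,\Gamma(k+1)}\in(0,1].$$

Let $J$ be the least integer with $2^J\ge f_0^{-1}\log(2/(\delta f_0))$. The terms with $k\ge2^J$ contribute at most $\exp(-f_02^J)/f_0\le\delta/2$.

Let $d:=\lceil\log(2^{J+1}/\delta)\rceil$. For each $M\in\{1,2,4,\dots,2^{J-1}\}$, interpolate the function $k\mapsto z^k$ on $[M,2M]$ at the nodes $\lambda_{M,i}:=M(1+i/d)$, $0\le i<d$. Let $\phi_{M,i}$ be the Lagrange polynomials of these nodes.

For $y\in[j,j+1]$ with $0\le j<d$, we have $\prod_{i<d}|y-i|\le(j+1)!\,(d-1-j)!\le d!$. Hence $\prod_i|k-\lambda_{M,i}|\le d!\,(M/d)^d$ on $[M,2M]$. Writing $z=e^{-h}$, the remainder formula for polynomial interpolation gives

$$\Big|z^k-\sum_i\phi_{M,i}(k)\,z^{\lambda_{M,i}}\Big|\le\Big(\frac{Mh}d\Big)^de^{-Mh}\le e^{-d}\qquad(M\le k\le2M).$$

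Define

$$R(z):=1+\sum_M\sum_i\omega_{M,i}\,z^{\lambda_{M,i}},\qquad \omega_{M,i}:=\sum_{k=M}^{2M-1}\gamma_k\,\phi_{M,i}(k).$$

Then

$$|R(z)-(1-z)^{-1/2}|\le\delta/2+2^Je^{-d}\le\delta\le\delta(1-z)^{-1/2}.$$

It follows that

$$b(x):=p(x)\,z(x)^{1/2}\,(1-z(x))\,R(z(x))$$

has the required accuracy. It is a linear combination of at most $2(Jd+1)=O(r)$ functions $p(x)z(x)^\lambda$ with $\lambda>0$, and thus a product sum.

The sums defining $\omega_{M,i}$ may have exponentially many terms, but they have closed forms. With falling factorials $(k)_m:=k(k-1)\cdots(k-m+1)$,

$$\sum_{k=0}^{M-1}\gamma_k\,(k)_m=\frac{\gamma_M\,(M)_{m+1}}{m+1/2}. \tag{12}$$

This holds for all integers $M\ge0$ by induction, since $(M+1)\gamma_{M+1}=(M+1/2)\gamma_M$. Using $k\,(k)_m=(k)_{m+1}+m\,(k)_m$, each $\phi_{M,i}$ is expanded in falling factorials in $O(d^2)$ operations. So (12) yields all coefficients in $O(Jd^3)=O(r^2)$ operations. The arc functions take $O(rn^2)$ more. □

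Next we realize the inclusion probabilities $\pi_b$ exactly.

**Proposition 4.2.** Let $b$ be a given product sum of rank $r$ with $a/2\le b\le2a$. With an expected number of

$$O(rn^3+rn\mu N\Lambda^2)$$

operations, one can compute the threshold $\tau$ and generate a negatively correlated set $Y$ of exactly $N$ trajectories with inclusion probabilities $\pi_b$.

**Proof.** Note that $b\le2a\le p$.

*Step 1: Decoding a grid.* For a finite set $C\subset D$, let $B_C(u)$ be the sum of $b(x)$ over all $x\notin C$ that begin with $u$, and let $B_C:=\sum_{x\notin C}b(x)$. Assign the interval $[0,B_C)$ to the prefix consisting of state 1. Split the interval of each unfinished prefix $u$ into consecutive half-open intervals of lengths $B_C(uj)$, one for each successor state $j$.

In this way each $x\notin C$ receives an interval of length $b(x)$. These intervals are disjoint, and they cover $[0,B_C)$ up to a null set, since their lengths sum to $B_C$. A point is *decoded* by descending through the prefixes to the trajectory whose interval contains it. We store $C$ in a prefix tree with the weights of the subtrees, and we update the products $g_l(u)$ during the descent. By (11), decoding then costs $O(rn)$ operations per transition.

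A *grid of width* $\theta$ consists of those points $\theta(U+i)$, $i=0,1,\dots$, that lie in $[0,B_C)$, where $U$ is a fresh uniform random number in $[0,1)$. Almost surely all its points can be decoded. The interval of $x$ contains $b(x)/\theta$ grid points on average. It contains at least one if $b(x)\ge\theta$, and at most one if $b(x)<\theta$. Suppose that

$$B_C\le2N\theta\quad\text{and}\quad\theta\ge a_N/4. \tag{13}$$

Splitting at length $L$ and using (10), we find that the expected total length of the decoded trajectories is

$$\sum_{x\notin C}|x|\,\frac{b(x)}\theta\le2NL+2L. \tag{14}$$

So the grid is decoded with $O(rn\mu N\Lambda)$ expected operations.

*Step 2: Finding the threshold.* Set $\theta_j:=2^{1-j}B_\emptyset$ and $C_j:=\{x\mid b(x)\ge\theta_j\}$. Then $C_0=\emptyset$ and $\nu(\theta_0)=1/2$. Once $C_j$ is known, we can evaluate

$$\nu(\theta)=\sum_{x\in C_j}\min(1,b(x)/\theta)+B_{C_j}/\theta\qquad(\theta\ge\theta_j). \tag{15}$$

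Suppose that $\nu(\theta_j)<N$. Then $B_{C_j}<N\theta_j$ and $|C_j|<N$. At least $N$ trajectories satisfy $b(x)\ge a_N/2$, so $\theta_j>a_N/2$. Thus (13) holds for $C=C_j$ and $\theta=\theta_{j+1}$. A grid of this width hits every member of $C_{j+1}\setminus C_j$, and decoding it gives $C_{j+1}$.

We stop at the first $j$ with $\nu(\theta_j)\ge N$. Since $\theta_0\le2$, this takes $O(\Lambda)$ rounds. At that point, $\tau\ge\theta_j>a_N/4$ and

$$|C_j|\le\nu(\theta_j)\le2\nu(\theta_{j-1})<2N.$$

The function (15) is piecewise linear in $1/\theta$. So we obtain $\tau$ and the set $C:=\{x\mid b(x)\ge\tau\}\subset C_j$ by sorting $C_j$, at a cost of $O(N\Lambda)$ by (9).

*Step 3: Selecting the test set.* Put all of $C$ into $Y$. The equation $\nu(\tau)=N$ says that $B_C=k\tau$ with $k:=N-|C|$. Here $k\ge1$, because $|C|\le N<|D|$ implies $B_C>0$.

Condition (13) holds for $\theta=\tau$. Decode a grid of this width. Its $k$ points lie in $k$ different trajectory intervals. The rest of $[0,B_C)$ consists of $k+1$ gaps, possibly empty, which contain no grid point and hence have length at most $\tau$. We call these $k$ intervals and $k+1$ gaps *blocks*. The interval of each $x\notin C$ lies within one block. The block lengths can be written as $q_i\tau$, where $q_i\in[0,1]$ and $\sum q_i=k$.

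Round the vector $(q_i)$ by the pivotal method [4], as follows. While there are two non-integral coordinates, add $\Delta$ to one of them and subtract it from the other. Here $\Delta$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. Each step makes a further coordinate integral. Since the sum is an integer, we arrive after $O(k)$ steps at a 0–1 vector with $k$ ones. Each coordinate is a martingale, and the product of two different coordinates is a supermartingale. So block $i$ is selected with probability $q_i$, and two blocks $i\ne i'$ are both selected with probability at most $q_iq_{i'}$.

From each selected block, independently draw a uniform point, decode it, and put the trajectory into $Y$. Then $|Y|=N$. Given the grid, a trajectory $x$ in block $i$ is chosen with probability

$$q_i\cdot\frac{b(x)}{q_i\tau}=\pi_b(x).$$

Two different trajectories $x,y\notin C$ are never both chosen if they share a block. Otherwise they are both chosen with probability at most $\pi_b(x)\pi_b(y)$. These statements persist after averaging over the grid. The cost of the last decoding is again bounded by (14). Altogether, there are $O(\Lambda)$ rounds of decoding, which proves the bound on the operations. □

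We can now state the main result.

**Theorem.** Consider a Markov usage model with homogeneous trajectories and the dynamic failure model, where $0<c(x)<1$ for all $x$. Let $1\le N<|D|$ and $0<\epsilon\le1$, and set $r:=\log^2(8/(\epsilon f_0))$.

(a) Every unbiased test procedure with budget $N$, adaptive or not, has expected variance at least $V_N$.

(b) There is a non-adaptive unbiased procedure that executes exactly $N$ tests, satisfies

$$v(S)\le(1+\epsilon)\,V_N,$$

and uses an expected number of $O(r^2+rn^3+rn\mu N\Lambda^2)$ operations. This number is polynomial in $n$, $N$, $\mu$, $\log(1/f_0)$, $\log(1/w_0)$ and $\log(1/\epsilon)$.

**Proof.** Part (a) is Proposition 2.1(a). For (b), construct $b$ by Proposition 4.1 with $\delta:=\epsilon/8$, generate $Y$ by Proposition 4.2, and return (4) with $\pi=\pi_b$. These are the true inclusion probabilities, so the approximation of $a$ causes no bias. By (5) and Lemma 2.1,

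$$v(S)\le\Big(1+\frac{4\delta}{(1-\delta)^2}\Big)V_N\le(1+\epsilon)V_N .$$

The operation count follows from the two propositions and (9). □

To measure the gain over probability shifts, we determine the order of $V_N$ for a fixed model whose graph has a cycle. The symbol $\asymp$ denotes equality up to positive factors that are bounded above and below in terms of the model.

Let $K$ be a strongly connected component containing a cycle. For $\alpha\ge0$, let $\rho_K(\alpha)$ be the spectral radius of the matrix with entries $w(i,j)^\alpha$ on the arcs inside $K$ and 0 elsewhere. By transience, $\rho_K(1)<1$, and every cycle contains an arc with $w<1$. By Perron–Frobenius theory, $\rho_K$ is continuous and strictly decreasing, and $\rho_K(0)\ge1$, with equality exactly if $K$ is a single cycle. So there is a unique $s_K\in[0,1)$ with $\rho_K(s_K)=1$.

Let $s:=\max_Ks_K$. Thus $s>0$ exactly if some state lies on two different simple cycles. Call $K$ *critical* if $s_K=s$, and let $\kappa$ be the largest number of critical components visited by one trajectory.

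**Proposition 4.3.** Under the assumptions of the Theorem, let the graph contain a cycle. As $N\to\infty$,

$$V_N\asymp N^{1-2/s}(\log N)^{2(\kappa-1)/s}\quad\text{if }s>0,\qquad \log(1/V_N)\asymp N^{1/\kappa}\quad\text{if }s=0 .$$

The same relations hold for the infimum of $v(S)$ over all procedures with budget $N$, including biased ones. If $s>0$ and $\epsilon$ is fixed, the procedure of the Theorem needs $O(N\log^2N)$ expected operations.

**Proof.** Let $\ell(u):=-\log w(u)$ for a path $u$. Let $m$ be the measure on $[0,\infty)$ to which each trajectory $x$ contributes mass $w(x)^s$ at the point $\ell(x)$. For states $i,j$ in the same component, define $m_{ij}$ in the same way from the paths from $i$ to $j$, including the empty path if $i=j$.

We say that an atomic measure on $[0,\infty)$ has *degree* 0 if it is finite and nonzero. It has degree $k\ge1$ if, for some $h>0$, the mass of $[t,t+h)$ is $\asymp(1+t)^{k-1}$ uniformly in $t\ge0$. The same then holds for every larger $h$.

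The degree of a finite sum is the largest degree of its terms, and degrees add under convolution. For a factor of degree 0, the latter claim follows by using its total mass for the upper bound and one of its atoms for the lower bound. For positive degrees $k$ and $k'$, it follows by cutting $[0,\infty)$ into cells of length $h$ and using

$$\sum_{i=0}^I(1+i)^{k-1}(1+I-i)^{k'-1}\asymp(1+I)^{k+k'-1}.$$

In a component that is not critical, $m_{ij}$ has degree 0, because either there is no cycle or $\rho_K(s)<1$. In a critical component, let $y$ be a positive right eigenvector of $(w(i,j)^s)$ for the eigenvalue 1. The numbers $w(i,j)^sy_j/y_i$ on the arcs define an irreducible Markov chain. Start it in $i$ and record the accumulated value of $\ell$ at each visit to $j$. This is a delayed renewal process with positive increments of finite mean, and $m_{ij}$ is $y_i/y_j$ times its renewal measure. By Blackwell's theorem ([7], Chapter XI), the renewal measure of $[t,t+h)$ tends to $h$ divided by the mean increment, provided that in the lattice case $h$ is a multiple of the span. Taking $h$ large enough to cover small $t$ as well, we see that $m_{ij}$ has degree 1.

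Classify the trajectories by the arcs on which they change components. This represents $m$ as a finite sum of convolutions of point masses and measures $m_{ij}$. Hence $m$ has degree $\kappa$, and as $t\to\infty$,

$$\#\{x\mid\ell(x)\le t\}=\int_{[0,t]}e^{su}\,m(du)\asymp\begin{cases}e^{st}\,t^{\kappa-1},&s>0,\\ t^\kappa,&s=0.\end{cases}$$

Inverting this relation and using (8), we obtain

$$a_j\asymp j^{-1/s}(\log j)^{(\kappa-1)/s}\quad(s>0),\qquad\log(1/a_j)\asymp j^{1/\kappa}\quad(s=0). \tag{16}$$

Now let $k:=\lfloor N/2\rfloor$ and $A:=\sum_{j>k}a_j$. In (2), choose $\pi=1$ on the $k$ heaviest trajectories and $\pi=\min(1,ka/A)$ on the others. This gives the upper bound in

$$\sum_{j>N}a_j^2\le V_N\le A^2/k ,$$

and the lower bound follows from $1/\pi-1\ge1-\pi$. By (16) and $s<1$, both bounds have the asserted order. Proposition 2.1(b) extends the lower bound to biased procedures. Finally, (16) gives $\Lambda=O(\log N)$ if $s>0$. □

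**Corollary.** Under the assumptions of the Theorem, let $S_T$ be the mean of $N$ independent copies of the estimator $p(X)c(X,F)/t(X)$ of [9], where $X$ has any distribution $T$ with probabilities $t(x)>0$. The procedure of the Theorem satisfies $v(S)\le(1+\epsilon)\inf_Tv(S_T)$. If the graph has a cycle, then $v(S)/\inf_Tv(S_T)=O(N^{-\eta})$ for some $\eta>0$.

**Proof.** The first assertion follows from the Theorem. Let $G(T):=\sum_xp(x)^2c(x)/t(x)$, which is the objective function of [9]. By the Cauchy–Schwarz inequality, $G(T)\ge\big(\sum_xp(x)\sqrt{c(x)}\big)^2$. Hence

$$N\,v(S_T)=G(T)-E_Q(Z^2)\ge\sum_{x\ne y}p(x)p(y)\Big(\sqrt{c(x)c(y)}-c(x)c(y)\Big)>0 .$$

This bound depends neither on $T$ nor on $N$. Now apply Proposition 4.3. □

**Remark 1.** Suppose that a menu calls each of two functions with probability $1/4$ and terminates with probability $1/2$, and that each function returns to the menu. With a common value $f\in(0,1)$ on all arcs, $s$ solves $2((1-f)/4)^s=1$. So $s<1/2$, $\kappa=1$, and $V_N=O(N^{-3})$.

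The gain can be arbitrarily large already for one test. Let $n=3$, $p(1,2)=\zeta$, $p(1,3)=1-\zeta$ and $p(2,1)=1$. Let $f(1,2)=1/2$, $f(1,3)=\zeta^4$ and $f(2,1)=0$, and let $\zeta\to0$. If $x^{(j)}$ is the trajectory with $j$ visits to state 2, then $a(x^{(0)})\le\zeta^2$ and $a(x^{(j)})\le\zeta^j$. Choosing $\pi$ proportional to $a$ gives

$$V_1\le\sum_{x\ne y}a(x)a(y)=O(\zeta^3).$$

Every shifted chain has $t(x^{(1)})=t(1,2)\,t(1,3)\le1/4$, so $G(T)\ge2\zeta^2(1-\zeta)^2$. Moreover, $E_Q(Z^2)\le(\sum p\sqrt c\,)^2=(1/2+o(1))\zeta^2$. The best shifted chain therefore needs $\Omega(1/\zeta)$ tests to match a single test of our procedure.

**Remark 2.** On an explicit population, one would find $\tau$ by sorting the weights. Here, finding a trajectory of maximal weight $a(x)$ is NP-hard. Given a Subset Sum instance with positive integers $u_1,\dots,u_k\le\sigma$ and target $\sigma$, connect $k$ fair binary branchings in series, so that trajectories correspond to subsets. Choose positive rational failure probabilities, with polynomially many digits, such that $-\sigma\log_2z(x)$ differs from the subset sum by less than $1/10$. Then $|2z(x)-1|\le0.1/\sigma$ if the sum is $\sigma$, and $|2z(x)-1|\ge0.45/\sigma$ otherwise. Since $a(x)=2^{-k-1}\sqrt{1-(2z(x)-1)^2}$, a heaviest trajectory decides the instance. Step 2 avoids this difficulty because it only looks for trajectories that carry at least a fraction $1/(2N)$ of the remaining weight.

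**Remark 3.** Gutjahr ([9], Remark 3) conjectured that the optimal shifted chain detects failures at least as often as the operational chain. This is true for every prior. Let $\Phi_T:=\sum_xt(x)c(x)$ be the detection probability under $T$, and let $P$ be the operational distribution. By the Cauchy–Schwarz inequality,

$$\Phi_P^2=\Big(\sum_xp(x)c(x)\Big)^2\le G(T)\,\Phi_T .$$

Since $G(P)=\Phi_P$, we obtain $\Phi_T/\Phi_P\ge G(P)/G(T)$. The chain $P$ is itself an admissible shift, so every minimizer $T$ of $G$ satisfies $\Phi_T\ge\Phi_P$. The inequality is strict whenever the shift reduces the expected variance.

## 5 The case of dependent outcomes

Real faults usually affect many trajectories at once, as in the static model (model (B)) of [9]. The lower bound of Proposition 2.1 need not hold for such a prior, and we do not claim optimality for it. The upper bound, however, survives up to a factor 2, and it has a version that needs no prior at all.

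**Proposition 5.1.** Let the trajectories be homogeneous, and let $1\le N<|D|$.

(a) For every prior with marginal probabilities (7) in $(0,1)$, however the outcomes depend on each other, the procedure of the Theorem is unbiased and satisfies $v(S)\le2(1+\epsilon)V_N$.

(b) Let $V_N^0:=V_N(p/2)$. There is an unbiased procedure with $N$ tests such that $var(S\mid F)\le2V_N^0$ for every $F$. Conversely, every procedure with at most $N$ tests that is unbiased for all assignments of outcomes has variance at least $V_N^0$ for some assignment. If the graph has a cycle, the order of $V_N^0$ is given by Proposition 4.3, with $s$ and $\kappa$ computed from $p$ instead of $w$.

**Proof.** (a) The set $Y$ is negatively correlated. Take the expectation of (6), which involves only the marginal probabilities, and apply Lemma 2.1.

(b) Consider the auxiliary dynamic model with $f=1/2$ on the arcs entering $n$ and $f=0$ elsewhere. Then $c(x)=1/2$ for all $x$, and $a=p/2$ is a product sum of rank one. Apply Proposition 4.2 with $b=a$. Since $(c(x,F)-1/2)^2=1/4$ for every $F$, inequality (6) gives the upper bound. By Proposition 2.1(a), the variance of any unbiased procedure has mean at least $V_N^0$ under the auxiliary prior. This gives the lower bound. Finally, $w=p$ on all arcs inside components, so Proposition 4.3 applies as stated. □

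Thus a variance of order $O(N^{-1-\eta})$ is available under every prior, including the static one. Homogeneity remains essential to the argument, since a trajectory that has been tested once is treated as known. Our variance bounds do not cover models in which inputs with the same trajectory can have different outcomes.

## References

[1] Beylkin, G., Monzón, L., "Approximation by exponential sums revisited", *Appl. Comput. Harmon. Anal.*, vol. 28, 131–149 (2010).

[2] Bochkarev, V. V., Lerner, E. Yu., "Zipf and non-Zipf laws for homogeneous Markov chain", arXiv:1207.1872 (2012).

[3] Cassel, C. M., Särndal, C. E., Wretman, J. H., "Some results on generalized difference estimation and generalized regression estimation for finite populations", *Biometrika*, vol. 63, 615–620 (1976).

[4] Deville, J.-C., Tillé, Y., "Unequal probability sampling without replacement through a splitting method", *Biometrika*, vol. 85, 89–101 (1998).

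[5] Edwards, R., Foxall, E., Perkins, T. J., "Scaling properties of paths on graphs", *Electron. J. Linear Algebra*, vol. 23 (2012); arXiv:1306.2917.

[6] Fearnhead, P., Clifford, P., "On-line inference for hidden Markov models via particle filters", *J. Roy. Statist. Soc. B*, vol. 65, 887–899 (2003).

[7] Feller, W., *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley (1971).

[8] Godambe, V. P., Joshi, V. M., "Admissibility and Bayes estimation in sampling finite populations I", *Ann. Math. Stat.*, vol. 36, 1707–1722 (1965).

[9] Gutjahr, W. J., "Importance sampling of test cases in Markovian software usage models", *Probab. Engrg. Inform. Sci.*, vol. 11, 19–36 (1997).

[10] Gutjahr, W. J., "Software dependability evaluation based on Markov usage models", *Performance Evaluation*, vol. 40, 199–222 (2000).

[11] Kool, W., van Hoof, H., Welling, M., "Stochastic beams and where to find them: the Gumbel-top-k trick for sampling sequences without replacement", in: *Proc. ICML* (2019).

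[12] Madow, W. G., "On the theory of systematic sampling, II", *Ann. Math. Stat.*, vol. 20, 333–354 (1949).

[13] Meister, C., Amini, A., Vieira, T., Cotterell, R., "Conditional Poisson stochastic beams", in: *Proc. EMNLP* (2021).

[14] O'Donnell, R., Servedio, R. A., "Learning monotone decision trees in polynomial time", *SIAM J. Comput.*, vol. 37, 827–844 (2007).

[15] Shah, R., Kroese, D. P., "Without-replacement sampling for particle methods on finite state spaces", *Statistics and Computing*, vol. 28, 633–652 (2018).

[16] Snæbjarnarson, V., Kiegeland, S., de Prada Corral, M., Cotterell, R., Vieira, T., "Stochastic estimation of transduced language models", arXiv:2608.27428 (2026).

[17] Vilnis, L., Zemlyanskiy, Y., Murray, P., Passos, A., Sanghai, S., "Arithmetic sampling: parallel diverse decoding for large language models", in: *Proc. ICML* (2023); arXiv:2210.15458.

[18] Whittaker, J. A., Thomason, M. G., "A Markov chain model for statistical software testing", *IEEE Trans. Software Eng.*, vol. 20, 812–824 (1994).
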